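# An $n^{1/4-\epsilon}$ Integrality Gap for Every Small Linear Relaxation of Directed Multicut and Sparsest Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear programming relaxations of multicut and (non-bipartite) sparsest cut in directed graphs. Chuzhoy and Khanna showed that the standard relaxations, whose duals are multicommodity flow problems, have integrality gap $\tilde\Omega(n^{1/7})$.

We prove a larger gap, and we prove it for every small linear relaxation. For each fixed $\epsilon\in(0,1/4)$ and all large $n$, we construct an $n$-vertex directed acyclic graph on which every linear relaxation with at most $2^{n^{\epsilon^2/60}}$ inequalities has integrality gap at least $n^{1/4-\epsilon}$ for some choice of edge costs. This holds for both problems. The relaxation may use auxiliary variables, and its constraints may depend arbitrarily on the graph and the source-sink pairs, but not on the costs. No complexity assumption is needed.

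The proof combines a recursive gap instance, a Sherali–Adams type solution for it, and a lifting theorem whose gadget size does not depend on the number of variables.

**Keywords:** Directed Multicut, Directed Sparsest Cut, Flow-Cut Gaps, Extended Formulations, Lifting Theorems.

## 1. INTRODUCTION

The best known approximation algorithms for directed multicut and sparsest cut round a linear program whose value is a maximum flow. Their guarantees are limited by the *flow-cut gap*, the worst ratio between the optimal cut and this flow. A large flow-cut gap rules out only one relaxation, however. It leaves open that additional variables and inequalities would do much better. This paper shows that a large polynomial gap remains for all linear programs of polynomial size, and somewhat beyond. We first describe the problems and the earlier work.

**Directed Multicut:** The input is an $n$-vertex directed graph with nonnegative edge costs and $k$ source-sink pairs. A *multicut* is a set of edges meeting every path from a source to its own sink, and a cheapest one is sought.

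In undirected graphs the flow-cut gap is $\Theta(\log k)$ [18, 11]. In directed graphs it can be close to $k$ when $k=O(\log n/\log\log n)$ [21]. Chuzhoy and Khanna [10] proved the lower bound $\tilde\Omega(n^{1/7})$, which is the best published one. Bodwin, Hoppenworth and Trabelsi [3] recovered it from a general reduction to path systems. The upper bound went from $\tilde O(\sqrt n)$ [9, 15] to $\tilde O(n^{11/23})$ [1], and recently to $n^{1/3+o(1)}$ in work of Bodwin and Samborska [4].

**Directed Sparsest Cut:** Here one minimizes the cost of an edge set divided by the number of pairs it separates. This is the non-bipartite version of the problem, and its standard relaxation is dual to maximum concurrent flow. The published bounds on its gap are again $\tilde\Omega(n^{1/7})$ [10] and, following [16, 1], $n^{1/3+o(1)}$ [4].

**General Linear Relaxations:** Fix a graph and its pairs. A *linear relaxation* of multicut is any linear system, possibly with auxiliary variables, for which all multicuts are feasible. The costs enter only through the objective. Some such restriction is necessary, since a single inequality depending on the costs closes any gap. The *size* of the relaxation is its number of inequalities. This is the extended formulation model of Yannakakis [23], adapted to approximation in [5].

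For undirected sparsest cut, lower bounds are known in the Sherali–Adams hierarchy [8] and for general relaxations [6]. For constraint satisfaction problems, Chan et al. [7] and Kothari, Meka and Raghavendra [17] convert bounds of the first kind into bounds of the second. These conversions enlarge the instance by at least a large polynomial, so they would lose most of the exponent of a polynomial gap.

**Our Results and Techniques:** Our main result is the following. Formal definitions appear in Section 2.

**Theorem 1.1.** *Fix $\epsilon\in(0,1/4)$. For all sufficiently large $n$ there is an $n$-vertex directed acyclic graph with source-sink pairs for which the following holds. For every linear relaxation of multicut of size at most $2^{n^{\epsilon^2/60}}$, there are edge costs in $\{0,1,n\}$ under which the optimum is positive and the value of the relaxation is at most $n^{-1/4+\epsilon}$ times the optimum. The same holds for (non-bipartite) sparsest cut.*

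The flow relaxations have formulations of polynomial size, so the theorem applies to them.

**Corollary 1.2.** *In capacitated directed acyclic graphs, the flow-cut gaps for multicut and for sparsest cut are at least $n^{1/4-o(1)}$.*

The proof has three ingredients.

The first is a recursive gap instance. Chuzhoy and Khanna combine a random layering, which makes integral cuts expensive, with labels that move along a parabola, which exclude unintended paths. We use both ideas at each of a constant number of levels. Commodities with nearby directions share their lower levels. Overlap of this kind also underlies the shortcut lower bound of Bodwin and Hoppenworth [2]. Our directions lie on a two-dimensional paraboloid, and the low-order digits of a label also serve as the parallel copies that the random layering needs. Paths of length $L$ then fit into roughly $L^4$ vertices.

The second ingredient is a cheap family of consistent local distributions over cuts. Cutting each commodity independently at random is expensive, because many commodities pass through each edge. We cancel most of this cost by giving *negative* rates to the cuts of lower levels. On any small set of variables the net rates are nonnegative, and so they define a true distribution.

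The third ingredient converts local distributions on $2r$ variables into a lower bound of roughly $2^{r/2}$ on the size of a relaxation. It replaces each variable by only $O(r^4)$ copies, however many variables there are, and this preserves the exponent $1/4$. The outline follows [17], with the density-restoring partition of [13, 14] and the pattern matrix gadget of [22]. The dependence on the number of variables is removed by bounding a whole Fourier level at once, in the spirit of [12]. For deterministic communication, lifting with gadget size governed by the query complexity appears in [19].

Theorem 1.1 does not cover semidefinite programs. The best exponent achievable by polynomial-size linear relaxations remains undetermined: it is at least $1/4$ by our theorem and at most $1/3$ by [4].

**Organization:** Section 2 gives definitions and states the lifting theorem. Section 3 constructs the instance and derives Theorem 1.1. Section 4 proves the lifting theorem.

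## 2. PRELIMINARIES

**Linear programming formulations:** A set $Q$ has *size* at most $m$ if it is the projection of the solution set of $m$ linear inequalities and any number of linear equations.

A *relaxation of multicut* is such a set $Q\subseteq\mathbb R^E$ containing the indicator vector of every multicut. Its value under costs $c$ is $\inf_{x\in Q}c\cdot x$.

A *relaxation of sparsest cut* is such a set $Q\subseteq\mathbb R^E\times\mathbb R^k$ containing $(x,\eta)$ whenever $x$ indicates an edge set and $\eta$ indicates the pairs it separates. Its value is the infimum of $c\cdot x/\sum_i\eta_i$ over the points of $Q$ with $\sum_i\eta_i>0$.

For example, consider the system
$$x,\eta\ge0,\qquad d_i(s_i)=0,\qquad d_i(t_i)=\eta_i,\qquad d_i(v)\le d_i(u)+x_{uv}\quad\text{for all } i \text{ and } (u,v)\in E .$$
It is a polynomial-size relaxation of sparsest cut, and by duality its value is the maximum concurrent flow. Fixing every $\eta_i=1$ gives a relaxation of multicut whose value is the maximum multicommodity flow. Hence Corollary 1.2 follows from Theorem 1.1.

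**Local distributions:** Let $U$ be a finite set. A *pseudo-distribution of order $2r$* assigns a distribution on $\{0,1\}^S$ to each $S\subseteq U$ with $|S|\le2r$, so that these distributions agree on common marginals.

For $\xi\in\{0,1\}^U$ write $\chi_I(\xi)=(-1)^{\sum_{u\in I}\xi_u}$. Let $\tilde{\mathbb E}\chi_I$ be the local expectation of $\chi_I$ when $|I|\le2r$, and $0$ otherwise. Extend $\tilde{\mathbb E}$ linearly to all functions on $\{0,1\}^U$. On functions of at most $2r$ variables it is a true expectation. For every function $\psi$, the number $|\tilde{\mathbb E}\psi|$ is at most the sum of the absolute values of the Fourier coefficients of $\psi$.

**Tables and selections:** Let $r\ge2$ be an integer, and put $b=1250r^4$ and $\Sigma=[b]\times\{0,1\}$. A *table* is a map $Y:U\times[b]\to\{0,1\}$. For $u\in U$ and a symbol $\beta=(a,\sigma)\in\Sigma$, the *value* of $(u,\beta)$ is $Y(u,a)\oplus\sigma$. A *selection* is a vector $\alpha\in\Sigma^U$. We write $Y[\alpha]\in\{0,1\}^U$ for the vector of values of the pairs $(u,\alpha_u)$.

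**Theorem 2.1.** *Let $f:\{0,1\}^U\to[0,f_{\max}]$ and $\theta\ge0$. Suppose there are nonnegative functions $\lambda_i,\phi_i$ such that*
$$f(Y[\alpha])-\theta=\sum_{i=0}^m\lambda_i(\alpha)\,\phi_i(Y)$$
*for all selections $\alpha$ and tables $Y$. Then every pseudo-distribution of order $2r$ satisfies*
$$\theta\le\tilde{\mathbb E}f+3(m+1)f_{\max}\,2^{-r/2}.$$

## 3. INTEGRALITY GAP

Fix $h=\lceil3/\epsilon\rceil\ge13$. Let $\ell$ be the largest perfect square with $\ell^{4h+13}\le n$, and set
$$\mu=\lceil\ln\ell\rceil,\qquad q=\mu\sqrt\ell,\qquad B=q^2=\mu^2\ell,\qquad r=\lceil\ell^{1/h}\rceil .$$
Asymptotic notation refers to $n\to\infty$ with $h$ fixed.

We construct an acyclic graph $G$ with at most $n$ vertices and $k$ pairs, a set $U$, and a nonnegative function $f$ on $\{0,1\}^U$. Each selection $\alpha$ will define costs $c_\alpha$, and each table $Y$ an edge set $F_Y$. We will prove three properties.

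**(C1)** Every $F_Y$ is a multicut, and $c_\alpha(F_Y)=f(Y[\alpha])$.

**(C2)** Some pseudo-distribution of order $2r$ has $0\le\tilde{\mathbb E}f\le k\,\ell^{5+o(1)}$.

**(C3)** Under every $c_\alpha$, an edge set that separates $k'$ pairs costs at least $k'\ell^h$.

Step 1 defines a recursive graph $H$. Step 2 shows that its source-sink paths respect the recursion. Step 3 obtains $G$ by attaching symbols of $\Sigma$ to the nodes of $H$.

### 3.1 Step 1: The Recursive Graph H

A *digit* is one of the $\ell$ elements of $\mathcal D=\{0,\mu,2\mu,\dots,q-\mu\}^2$. A *position* is a pair $(a,z)$ consisting of a *slot* $a\in[2\ell]$ and an *offset* $z\in Z=\{0,\dots,q-1\}^2$. The elements of $[\ell]$ are called *colors*. Part (a) of the next lemma is a variant of the random layering lemma of [10].

**Lemma 3.1.** *There are maps $\pi_d:[2\ell]\times Z\to[\ell]$, one for each digit $d$, with the following properties.*

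*(a) For every slot $a$ and every $S\subseteq Z$, there are at most $|S|$ digits $d$ for which $\pi_d(a,\cdot)$ misses some color on $Z\setminus S$.*

*(b) Any two distinct positions receive equal colors under at most $\mu$ of the maps.*

*Proof.* Choose all values independently and uniformly. Part (a) is trivial when $|S|\ge\ell$. Otherwise $|Z\setminus S|\ge B/2$, so a given digit misses a color with probability at most $\ell e^{-\mu^2/2}$. Hence (a) fails with probability at most
$$2\ell\sum_{s=0}^{\ell-1}B^s\big(\ell^2e^{-\mu^2/2}\big)^{s+1}=o(1).$$
Part (b) fails with probability at most $(2\ell B)^2\binom\ell\mu\ell^{-\mu}\le(2\ell B)^2/\mu!=o(1)$. ∎

**Tracks:** For $0\le j\le h$, a *track of level $j$* is a tuple
$$\tau=(d_1,\dots,d_j;\ a_{j+1},\dots,a_h;\ x,y),$$
where the $d_l$ are digits, the $a_l$ are slots, $x\in q^j\mathbb Z^2$ and $y\in\mathbb Z$. Tracks of level $0$ are called *points*.

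The *direction* of $\tau$ is $(d_1,\dots,d_j)$. Its *velocities* are $v_l=\sum_{i\le l}d_iq^{-i}$ for $0\le l\le j$. They lie in $[0,1)^2$ and satisfy
$$q^lv_l\in\mathbb Z^2,\qquad |v_{l'}-v_l|\le\sqrt2\,q^{-l}\quad\text{for } l'\ge l. \tag{1}$$

Let $T_j(a)=\mu aB^{j+1}$. Since $2\mu\ell\le B-1$, we have $\sum_{l<j}T_l(2\ell)\le B^{j+1}$.

If $j\ge1$, then $\tau$ has one *child* at each position $(a,z)$. It is the track $(d_1,\dots,d_{j-1};\,a,a_{j+1},\dots,a_h;\,x',y')$ of level $j-1$, where
$$x'=x+T_j(a)\,v_j+q^{j-1}z,\qquad y'=y+T_j(a)\,|v_j|^2+2q^{j-1}\langle v_{j-1},z\rangle. \tag{2}$$
By (1), $T_j(a)v_j\in q^j\mathbb Z^2$ and $y'\in\mathbb Z$, so this is indeed a track. Its color *in $\tau$* is $\pi_{d_j}(a,z)$. The children of $\tau$ in one slot form a *column*.

**Observation 3.2.** *A track of level below $h$ has exactly one parent for each choice of the new digit, and it has the same position in all of its parents. Any two columns are equal or disjoint.*

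*Proof.* The slot is part of the child, and the offset is determined by $x'\equiv q^{j-1}z\pmod{q^j}$. Given $d_j$, the equations (2) then determine $x\in q^j\mathbb Z^2$ and $y\in\mathbb Z$. The terms of (2) containing $z$ do not involve $d_j$, so one member of a column determines the others. ∎

In particular, a track has exactly one ancestor with any given direction extending its own, and the chain of parents leading to that ancestor is unique.

**The graph:** Let $M=B^{h+2}$. The *roots* are the tracks of level $h$ with $x\in[0,M)^2$ and $y\in[0,M)$. Their number is
$$k=\ell^hM^3/B^h=\ell^{3h+6+o(1)}.$$
The *tracks of $H$* are the roots and their descendants. By (2), all of them have $x\in[0,3M)^2$ and $y\in[0,4M)$. Each level therefore has at most $36(2\ell)^hM^3=k\,\ell^{h+o(1)}$ tracks of $H$.

A point $\tau$ contributes two nodes, $\mathrm{in}(\tau)$ and $\mathrm{out}(\tau)$, with a *point edge* from the first to the second.

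Every other track $\tau$ of $H$ contributes the nodes $(\tau,a,\kappa)$ for $0\le a\le2\ell$ and $0\le\kappa\le\ell$. We put $\mathrm{in}(\tau)=(\tau,0,0)$ and $\mathrm{out}(\tau)=(\tau,2\ell,\ell)$, and we add the following edges.

- There is a *waiting edge* $(\tau,a-1,\kappa)\to(\tau,a,\kappa)$ for every slot $a$ and every $\kappa$.
- For each child $\tau'$ with slot $a$ and color $\kappa$, there is a *call edge* $(\tau,a-1,\kappa-1)\to\mathrm{in}(\tau')$ and a matching *return edge* $\mathrm{out}(\tau')\to(\tau,a,\kappa)$.

Let $U$ be the node set of $H$. Then $|U|\le\ell^{4h+8+o(1)}$.

**Properties of graph $H$:** The *canonical path* of a point is its point edge. A canonical path of any other track $\tau$ runs from $\mathrm{in}(\tau)$ to $\mathrm{out}(\tau)$ and consists of waiting edges of $\tau$ and of blocks. Each block is a call from $\tau$ to a child, a canonical path of that child, and the matching return. An edge set *blocks* a track if it meets all canonical paths of the track.

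**Lemma 3.3.** *A set of point edges that blocks $k'$ roots has at least $k'\ell^h$ elements.*

*Proof.* Let $N_j$ be the number of blocked tracks of $H$ at level $j$. Thus $N_0$ is the size of the set.

Call a slot of $\tau$ *bad* if, for some color, the slot has no unblocked child of that color. If $\tau$ has $\ell$ slots that are not bad, we can use color $\kappa$ in the $\kappa$th of them, and so $\tau$ is unblocked. Hence a blocked track has more than $\ell$ bad slots.

Now consider a column with $s$ blocked members. By Observation 3.2, it belongs to at most one track for each last digit. By Lemma 3.1(a), it forms a bad slot in at most $s$ of these tracks. Distinct columns are disjoint, so $\ell N_j\le N_{j-1}$ for every $j\ge1$. ∎

### 3.2 Step 2: Excluding Non-Canonical Paths

A *hop in $\tau$* is an ordered pair of points $(P,P')$ descending from $\tau$, with $P$ in an earlier slot of $\tau$ than $P'$.

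Fix a direction $\mathbf d$ of length $h$, with velocities $w_0,\dots,w_h$, and write $w=w_h$. For a point $P$, let $(\bar x,\bar y)$ be the coordinates of its ancestor with direction $\mathbf d$. Define the potential
$$\Phi(P)=\bar y-2\langle w,\bar x\rangle .$$

**Lemma 3.4.** *Let $(P,P')$ be a hop in $\tau$. If the direction of $\tau$ is a prefix of $\mathbf d$, then $\Phi(P')=\Phi(P)$. Otherwise $\Phi(P')>\Phi(P)$.*

*Proof.* In the first case the two points have the same ancestor with direction $\mathbf d$.

In the second case, let $\tau$ have level $j$, velocities $v_l$ and coordinates $(x_\tau,y_\tau)$. Let $P$ have coordinates $(x,y)$ and slots $a_l$, and put $t_l=T_l(a_l)$. Let $z_l$ be the offsets on the chain from $\tau$ to $P$. Summing (2) along this chain gives
$$y-2\langle w,x\rangle=y_\tau-2\langle w,x_\tau\rangle+\sum_{l\le j}t_l\big(|v_l-w|^2-|w|^2\big)+2\sum_{l\le j}q^{l-1}\langle v_{l-1}-w,z_l\rangle .$$
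The analogous identity holds for the ancestor of $P$ with direction $\mathbf d$, with some offsets $\tilde z_l$. We use primes for the quantities belonging to $P'$. Since $t'_l=t_l$ for $l>j$, the four identities give
$$\begin{aligned}\Phi(P')-\Phi(P)={}&\sum_{l\le j}(t'_l-t_l)\big(|v_l-w|^2-|w_l-w|^2\big)\\&+2\sum_{l\le j}q^{l-1}\langle v_{l-1}-w,z'_l-z_l\rangle-2\sum_{l\le h}q^{l-1}\langle w_{l-1}-w,\tilde z'_l-\tilde z_l\rangle .\end{aligned}$$

Let $i\le j$ be the first index at which the two directions differ, and let $\rho=|v_i-w_i|$. Distinct digits are at distance at least $\mu$, so $\rho\ge\mu q^{-i}$.

In the first sum, the terms with $l<i$ vanish. For $l\ge i$, (1) shows that $|v_l-w|$ is within $3\rho/\mu$ of $\rho$, and that $|w_l-w|\le2\rho/\mu$. The difference of squares therefore lies in $[\rho^2/2,\,2\rho^2]$. Also $t'_j-t_j\ge\mu B^{j+1}$, while $\sum_{l<j}|t'_l-t_l|\le B^{j+1}$. So the first sum is at least
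$$(\mu/2-2)\rho^2B^{j+1}\ge(\rho q^{j+1})^2 .$$

Differences of offsets have norm at most $\sqrt2q$. By (1), each term of the third sum, including its factor $2$, is at most $4q$ in absolute value. The same holds in the second sum for $l\le i$. For $l>i$ we have $|v_{l-1}-w|\le2\rho$, so the term is at most $6\rho q^j$.

As $\rho q^j\ge1$, the last two sums total at most $14h\rho q^{j+1}$ in absolute value. This is smaller than $(\rho q^{j+1})^2$, because $\rho q^{j+1}\ge q>14h$. ∎

**Lemma 3.5.** *Graph $H$ is acyclic. For every root $\Pi$, every path from $\mathrm{in}(\Pi)$ to $\mathrm{out}(\Pi)$ is canonical.*

*Proof.* A walk cannot take a return edge after a call edge unless it traverses a point edge in between. So between two consecutive point edges, a walk climbs by returns and waits to some track $\tau$, and then descends by calls and waits. It leaves $\tau$ in a later slot than the one through which it arrived. Thus the two points form a hop in $\tau$, and every track visited in between is $\tau$ or a descendant of $\tau$.

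Along a hop, the slot vector $(a_h,\dots,a_1)$ increases lexicographically. Hence no closed walk contains a point edge. A closed walk without point edges cannot contain both calls and returns. Since it comes back to its starting level, it contains neither. Waiting edges alone form no cycle, so $H$ is acyclic.

Now take a path from $\mathrm{in}(\Pi)$ to $\mathrm{out}(\Pi)$, and let $\mathbf d$ be the direction of $\Pi$. The path only descends before its first point and only climbs after its last point. Both points therefore descend from $\Pi$ and have equal potential. By Lemma 3.4, the direction of every track visited is a prefix of $\mathbf d$.

Each visited track has at most one parent with such a direction. By induction on the level, whenever the path calls a child, it traverses a canonical path of that child and then takes the matching return. ∎

### 3.3 Step 3: Attaching Symbols

For each node $u$ of a track of level $j$, graph $G$ has a vertex $(u,\omega\beta)$ for every word $\omega\in\Sigma^{h-j}$ and every symbol $\beta\in\Sigma$. The word $\omega$ is a stack holding the symbols of the callers. Each root $\Pi$ also receives a source $s_\Pi$ and a sink $t_\Pi$, and these form a pair.

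The edges of $G$ are listed below, for all choices of words and symbols. Each edge *reads* at most three node-symbol pairs. Given a table $Y$, the set $F_Y$ consists of the edges whose read values equal the pattern in the last column.

| Type | Edge of $G$ | Reads | Pattern |
|---|---|---|---|
| point or waiting edge $u\to u'$ | $(u,\omega\beta)\to(u',\omega\beta')$ | $(u,\beta),\ (u',\beta')$ | $0,1$ |
| call $u\to v$ | $(u,\omega\beta)\to(v,\omega\beta\gamma)$ | $(v,\gamma)$ | $1$ |
| return $v\to u'$ matching a call from $u$ | $(v,\omega\beta\gamma)\to(u',\omega\beta')$ | $(u,\beta),\ (v,\gamma),\ (u',\beta')$ | $0,0,1$ |
| source edge | $s_\Pi\to(\mathrm{in}(\Pi),\beta)$ | $(\mathrm{in}(\Pi),\beta)$ | $1$ |
| sink edge | $(\mathrm{out}(\Pi),\beta)\to t_\Pi$ | $(\mathrm{out}(\Pi),\beta)$ | $0$ |

Deleting the terminals and the symbols maps paths of $G$ to paths of $H$, so $G$ is acyclic. Its number of vertices is at most
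$$|U|\,|\Sigma|^{h+1}+2k\le\ell^{4h+12+4/h+o(1)}\le n .$$
We add isolated vertices to reach exactly $n$.

An edge is *selected* by $\alpha$ if every pair $(u,\beta)$ that it reads has $\beta=\alpha_u$. The cost $c_\alpha$ is $0$ on unselected edges, $1$ on selected copies of point edges, and $n$ on all other selected edges.

The number of selected copies of an edge does not depend on $\alpha$. Hence $c_\alpha(F_Y)=f(Y[\alpha])$ for a single function $f$, with $0\le f\le n^3$. This function is a nonnegative combination of indicators that $\xi\in\{0,1\}^U$ shows one of the listed patterns on the nodes read. The indicator for a point edge has coefficient $|\Sigma|^h$, and the indicator for a sink edge has coefficient $n$.

The next lemma completes the proof of (C1).

**Lemma 3.6.** *Every $F_Y$ is a multicut.*

*Proof.* Give each vertex $(u,\omega\beta)$ the value of $(u,\beta)$. Consider a path that avoids $F_Y$ and lies over a canonical path of a track $\tau$. We claim that if it starts at value $0$, then it ends at value $0$ with the same stack.

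We use induction on the level of $\tau$. Point and waiting edges outside $F_Y$ preserve the value $0$ and the stack. Suppose a block starts at a vertex $(u,\omega\beta)$ of value $0$. Its call edge is outside $F_Y$, so the child is entered at value $0$. By induction, the child is left at value $0$ with stack $\omega\beta$. The return edge then reads $0$ in its first two places. It is outside $F_Y$, so its head has value $0$ and stack $\omega$. This proves the claim.

By Lemma 3.5, the interior of any path from $s_\Pi$ to $t_\Pi$ lies over a canonical path. If the path avoided $F_Y$, its source edge would lead to value $0$. By the claim, its sink edge would also read $0$ and so belong to $F_Y$, a contradiction. ∎

**Integral solution:** We prove (C3). Suppose $F$ separates $k'$ pairs. Since $n\ge k\ell^h$, we may assume that $F$ has no edge of cost $n$. Let $F_0$ be the set of point edges of $H$ that have a selected copy in $F$. Then $|F_0|\le c_\alpha(F)$.

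Every canonical path of a root lifts to a source-sink path of selected edges, by using the symbol $\alpha_u$ at each node $u$. If the canonical path avoids $F_0$, its lift avoids $F$. So $F_0$ blocks at least $k'$ roots, and Lemma 3.3 gives $c_\alpha(F)\ge k'\ell^h$.

**Fractional solution:** We prove (C2). From here on, all tracks and parents are those of $H$.

For each track $\tau$ we define a random set $X_\tau\subseteq U$. If $\tau$ is a point, then $X_\tau=\{\mathrm{out}(\tau)\}$. Otherwise, choose a color $\kappa$ uniformly at random. Let $X_\tau$ consist of all nodes $(\tau,a,\kappa')$ with $\kappa'\ge\kappa$, together with independent samples of $X_{\tau'}$ for all children $\tau'$ of color $\kappa$.

This recursion reaches a given descendant $\rho$ lying $s$ levels below $\tau$ with probability exactly $\ell^{-s}$. If it reaches $\rho$, then $\mathrm{out}(\rho)\in X_\tau$. If it does not, then $X_\tau$ has no node of $\rho$.

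Call a subset of $U$ *closed* if its indicator vector shows the pattern of no waiting, call, return or source edge. Every outcome of $X_\tau$ is closed, for three reasons:

- It contains no node $\mathrm{in}(\rho)$.
- Membership of $(\rho,a,\kappa)$ does not depend on $a$.
- If it contains $(\rho,a,\kappa)$ but not $(\rho,a-1,\kappa-1)$, then $\rho$ chose color $\kappa$. So it contains the out-node of every child of $\rho$ with that color.

Each of these patterns contains exactly one $1$. Hence the empty set is closed, and unions of closed sets are closed.

Put $R=2r(\mu+1)$ and $p_j=\mu^2\big((R+1)/\ell\big)^{h-j}$. Give each track $\tau$ of level $j$ the possibly negative weight
$$\nu_\tau=p_j-\frac{p_{j+1}}{\ell}\cdot\#\{\text{parents of }\tau\}.$$
For nonempty $A\subseteq S\subseteq U$, define the *rate*
$$\nu_S(A)=\sum_\tau\nu_\tau\Pr[X_\tau\cap S=A].$$

We need one identity. Fix a track $\rho$ of level $i$. A *chain* is a sequence $C=(\rho=\tau_i,\tau_{i+1},\dots,\tau_j)$ in which each track is a parent of the preceding one. For $j>i$, let $C^-$ be $C$ without $\tau_j$. Let $g$ be any function on chains that equals $1$ on the chain $(\rho)$. Substituting the definition of $\nu_\tau$ gives
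$$\sum_C\ell^{i-j}g(C)\,\nu_{\tau_j}=p_i-\sum_{C:\,j>i}\ell^{i-j}p_j\big(g(C^-)-g(C)\big). \tag{3}$$
Taking $g\equiv1$ shows that
$$\nu_S(S)=p_i\qquad\text{for } S=\{\mathrm{out}(\rho)\}. \tag{4}$$

**Lemma 3.7.** *If $|S|\le2r$, then $\nu_S(A)\ge0$ for every nonempty $A\subseteq S$.*

*Proof.* Write $P_\tau=\Pr[X_\tau\cap S=A]$ and $Q_\tau=\Pr[X_\tau\cap S\neq\emptyset]$. A track has at most $\ell^s$ ancestors $s$ levels above it, and each of them reaches it with probability $\ell^{-s}$. So for every level $j$,
$$\sum_{\tau\text{ of level }j}Q_\tau\le|S|\le2r. \tag{5}$$

Let $\tau'$ be a child of $\tau$. Put $e(\tau,\tau')=1$ if $\tau$ has a node in $S$. Otherwise put $e(\tau,\tau')=\min\{1,\sum Q_{\tau''}\}$, where the sum ranges over the other children $\tau''$ having the same color in $\tau$ as $\tau'$.

Consider the event that $\tau$ chooses the color of $\tau'$, that $X_{\tau'}\cap S=A$, and that nothing else in $X_\tau$ meets $S$. Its probability is at least $(1-e(\tau,\tau'))P_{\tau'}/\ell$. Since $A\ne\emptyset$, these events are disjoint for different children $\tau'$. Hence
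$$\Delta_\tau:=P_\tau-\frac1\ell\sum_{\tau'\text{ child of }\tau}\big(1-e(\tau,\tau')\big)P_{\tau'}\ \ge\ 0,$$
where the sum is empty for a point.

Expanding this recursion expresses $\nu_S(A)=\sum_\tau\nu_\tau P_\tau$ as a linear combination of the numbers $\Delta_\rho$. The coefficient of $\Delta_\rho$ is the left side of (3) with
$$g(C)=\prod_{l=i+1}^{j}\big(1-e(\tau_l,\tau_{l-1})\big).$$
It suffices to show that this coefficient is nonnegative. Note that $g(C^-)-g(C)\le e(\tau_j,\tau_{j-1})$.

Fix $j>i$, and sum $e(\tau_j,\tau_{j-1})$ over the chains ending at level $j$. Distinct chains end at distinct tracks. So the chains for which $\tau_j$ has a node in $S$ contribute at most $2r$.

For the remaining chains, fix a track $\tau''$ of level $j-1$ and count how often the term $Q_{\tau''}$ occurs. Whenever it occurs, $\tau_{j-1}$ has the same direction as $\tau''$, and this determines $C^-$. Moreover, $\tau_j$ is a common parent in which these two tracks have equal colors. By Observation 3.2 and Lemma 3.1(b), there are at most $\mu$ such parents. By (5), the remaining chains contribute at most $2r\mu$.

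The total for each $j$ is thus at most $R$. Since $\ell^{i-j}p_j=p_i(R+1)^{i-j}$, the right side of (3) is at least
$$p_i\Big(1-R\sum_{s\ge1}(R+1)^{-s}\Big)=0.\qquad∎$$

For $|S|\le2r$, define a random subset of $S$ as follows. Pick each nonempty $A\subseteq S$ independently with probability $1-e^{-\nu_S(A)}$, and take the union of the picked sets. This union misses a given $S'\subseteq S$ with probability
$$\exp\Big(-\sum_\tau\nu_\tau\Pr[X_\tau\cap S'\ne\emptyset]\Big),$$
which does not depend on $S$. By inclusion-exclusion, these probabilities determine all marginals. The indicator vectors of the random subsets therefore form a pseudo-distribution of order $2r$.

We now evaluate $f$ term by term.

- If $\nu_S(A)\neq0$, then $A$ is the intersection of $S$ with a closed set. The same is true of a union of such sets. So waiting, call, return and source edges contribute $0$.
- By (4), the pattern of a point edge has probability at most $1-e^{-p_0}\le p_0$.
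- By (4), the pattern of a sink edge has probability $e^{-p_h}=e^{-\mu^2}$.

Since $|\Sigma|^h=\ell^{4+o(1)}$ and $(R+1)^h=\ell^{1+o(1)}$, we obtain
$$0\le\tilde{\mathbb E}f\le k\,\ell^{h+o(1)}\cdot|\Sigma|^h\cdot\mu^2\Big(\frac{R+1}{\ell}\Big)^h+kne^{-\mu^2}\le k\,\ell^{5+o(1)} .$$
This proves (C2).

**Proof of Theorem 1.1 for multicut:** Let $Q$ be a relaxation of multicut for $G$, given by $m\le2^{n^{\epsilon^2/60}}$ inequalities. Put $\theta=\tilde{\mathbb E}f+1$. Suppose, for a contradiction, that $c_\alpha\cdot x\ge\theta$ for every selection $\alpha$ and every $x\in Q$.

We use the factorization argument of [23, 5]. By LP duality, on the feasible region the function $c_\alpha\cdot x-\theta$ equals a constant $\lambda_0(\alpha)\ge0$ plus a combination of the $m$ slacks with coefficients $\lambda_i(\alpha)\ge0$.

By (C1), for each table $Y$ we can fix a feasible solution that projects to the indicator vector of $F_Y$. Let $\phi_i(Y)$ be its $i$th slack, and let $\phi_0\equiv1$. Then
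$$f(Y[\alpha])-\theta=\sum_{i=0}^m\lambda_i(\alpha)\phi_i(Y).$$
Theorem 2.1 gives $1\le3(m+1)n^32^{-r/2}$.

On the other hand, $13\le h\le3.25/\epsilon$, so $h(4h+13)\le5h^2<53/\epsilon^2$. Thus $r\ge n^{\epsilon^2/53}$ for large $n$, which contradicts the bound on $m$.

Hence, under some $c_\alpha$, the value of $Q$ is below $\theta\le k\ell^{5+o(1)}$. By (C3), the optimum is at least $k\ell^h$. The gap is at least
$$\ell^{h-5-o(1)}=n^{\frac14-\frac{33}{16h+52}-o(1)}\ge n^{1/4-\epsilon}.\qquad∎$$

**From Multicut to Sparsest Cut:** Let $Q$ be a relaxation of sparsest cut obeying the same size bound. Adding the equations $\eta_i=1$ gives a relaxation of multicut of no greater size. So for some $\alpha$, the set $Q$ contains a point $(x,\mathbf 1)$ with $c_\alpha\cdot x\le k\ell^{5+o(1)}$. The value of $Q$ is then at most $\ell^{5+o(1)}$. By (C3), every edge set that separates a pair has ratio at least $\ell^h$. This gives the same gap and completes the proof of Theorem 1.1. ∎

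## 4. LIFTING TO GENERAL LINEAR PROGRAMS

It remains to prove Theorem 2.1. The only outside result we need is Bonami's inequality [20, Chapter 9]: if $P$ has degree at most $t$ on a Boolean cube with the uniform measure and $r\ge2$, then $\|P\|_r\le(r-1)^{t/2}\|P\|_2$.

We record a standard consequence. Let $\phi$ take values in $[0,1]$, and let $\phi^{=t}$ be its homogeneous part of degree $t$. Hölder's inequality gives $\|\phi^{=t}\|_2^2\le\|\phi\|_{r/(r-1)}\|\phi^{=t}\|_r$. Therefore
$$\|\phi^{=t}\|_2\le r^{t/2}(\mathbb E\phi)^{1-1/r}\le2r^{t/2}\big(\mathbb E\phi+2^{-r}\big). \tag{6}$$
The last step follows by considering the cases $\mathbb E\phi\ge2^{-r}$ and $\mathbb E\phi<2^{-r}$ separately.

Write a selection as $\alpha=(a,\sigma)$, with $a\in[b]^U$ and $\sigma\in\{0,1\}^U$. For a function $\phi$ of the table, let $\hat\phi(I,a)$ be its Fourier coefficient at the set $\{(u,a_u):u\in I\}$. For a uniform table $Y$,
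$$\mathbb E_Y\big[\phi(Y)\chi_I(Y[\alpha])\big]=\chi_I(\sigma)\,\hat\phi(I,a). \tag{7}$$

Call $\mathcal B\subseteq\Sigma^U$ a *piece with fixed set $J$* if $|J|\le r/4$ and the following three conditions hold.

1. All members of $\mathcal B$ agree on $J$.
2. The restriction of $\mathcal B$ to $U\setminus J$ has density at least $2^{-r}$.
3. For each $I\subseteq U\setminus J$, a uniform member of $\mathcal B$ takes any given value on $I$ with probability at most $|\Sigma|^{-|I|/2}$.

The following is the density-restoring partition of [13, 14].

**Lemma 4.1.** *Every subset of $\Sigma^U$ can be partitioned into pieces and a remainder of density less than $2^{-r}$.*

*Proof.* Suppose the current remainder has density at least $2^{-r}$. Choose a maximal set $J$ on which some value is taken by at least a $|\Sigma|^{-|J|/2}$ fraction of the remainder. The empty set qualifies, so $J$ exists. Let $\mathcal B$ be the set of members with this value.

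Condition 1 is clear, and maximality gives condition 3. The density of $\mathcal B$ in $\Sigma^U$ is at least $2^{-r}|\Sigma|^{-|J|/2}$, which gives condition 2. This density is also at most $|\Sigma|^{-|J|}$, so $|J|\le2r/\log_2|\Sigma|\le r/4$. Remove $\mathcal B$ and repeat. ∎

The next lemma is where the dependence on $|U|$ disappears.

**Lemma 4.2.** *Let $\mathcal B$ be a piece with fixed set $J$, let $\phi$ map tables to $[0,1]$, and let $t\ge1$. Then*
$$\sum_{I\subseteq U\setminus J,\ |I|=t}\Big|\mathbb E_{(a,\sigma)\in\mathcal B}\big[\chi_I(\sigma)\hat\phi(I,a)\big]\Big|\le4\cdot5^{-t}\big(\mathbb E\phi+2^{-r}\big).$$

*Proof.* For suitable signs $\varepsilon_I$, the left side equals $\mathbb E_{\mathcal B}P_a(\sigma)$, where
$$P_a=\sum_I\varepsilon_I\hat\phi(I,a)\chi_I .$$
Let $W_a=\|P_a\|_2$. Let $\bar P_a=P_a/W_a$, or $\bar P_a=0$ if $W_a=0$. By Cauchy–Schwarz,
$$\mathbb E_{\mathcal B}P_a(\sigma)\le\big(\mathbb E_{\mathcal B}W_a^2\big)^{1/2}\big(\mathbb E_{\mathcal B}\bar P_a(\sigma)^2\big)^{1/2}.$$

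We bound the first factor. By condition 3, the restriction of $a$ to $I$ takes any given value with probability at most $2^t(2b)^{-t/2}=(5r)^{-2t}$. Distinct pairs $(I,a|_I)$ correspond to distinct Fourier coefficients of $\phi$. Together with (6), this gives
$$\big(\mathbb E_{\mathcal B}W_a^2\big)^{1/2}\le(5r)^{-t}\|\phi^{=t}\|_2\le(5r)^{-t}\cdot2r^{t/2}\big(\mathbb E\phi+2^{-r}\big).$$

For the second factor, note that $\bar P_a(\sigma)$ depends only on coordinates outside $J$. We use condition 2 to pass to a uniform selection, and then apply Bonami's inequality for each fixed $a$:
$$\big(\mathbb E_{\mathcal B}\bar P_a(\sigma)^2\big)^{1/2}\le\big(\mathbb E_{\mathcal B}|\bar P_a(\sigma)|^r\big)^{1/r}\le\big(2^r\,\mathbb E_{\Sigma^U}|\bar P_a(\sigma)|^r\big)^{1/r}\le2r^{t/2}.$$
Multiplying the two bounds proves the lemma. ∎

**Lemma 4.3.** *Let $\lambda$ and $\phi$ take values in $[0,1]$. For independent uniform $\alpha$ and $Y$, put*
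$$\Psi(\xi)=\mathbb E\big[\lambda(\alpha)\phi(Y)\ \big|\ Y[\alpha]=\xi\big].$$
*Then $\tilde{\mathbb E}\Psi\ge-3\cdot2^{-r/2}$ for every pseudo-distribution of order $2r$.*

*Proof.* By averaging over level sets, we may assume that $\lambda$ is the indicator of a set. Partition this set by Lemma 4.1. The vector $Y[\alpha]$ is uniform, so
$$\Psi(\xi)=2^{|U|}\,\mathbb E\big[\lambda(\alpha)\phi(Y)\,\mathbf 1\{Y[\alpha]=\xi\}\big],$$
and $\Psi$ is the sum of the contributions of the parts.

*The remainder.* Let $\lambda'$ be its indicator, and let $\lambda'_a=\lambda'(a,\cdot)$. By (7), its contribution has Fourier coefficient $\mathbb E_a[\widehat{\lambda'_a}(I)\hat\phi(I,a)]$ at $I$. By Cauchy–Schwarz and Parseval, the absolute values of these coefficients sum to at most
$$\mathbb E_a\|\lambda'_a\|_2\,\|\phi\|_2\le2^{-r/2}.$$
So the remainder contributes at least $-2^{-r/2}$ to $\tilde{\mathbb E}\Psi$.

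*A piece.* Let $\mathcal B$ have fixed set $J$. For $\alpha\in\mathcal B$, the restriction of $Y[\alpha]$ to $J$ depends only on $Y$. For $\zeta\in\{0,1\}^J$, let $\phi_\zeta(Y)$ equal $\phi(Y)$ when this restriction is $\zeta$, and $0$ otherwise. Let $\mathbf 1_\zeta$ be the indicator of $\xi|_J=\zeta$.

Expand the condition $Y[\alpha]=\xi$ outside $J$ in characters and apply (7). The contribution of $\mathcal B$ is then its density multiplied by
$$\Psi_{\mathcal B}=2^{|J|}\sum_\zeta\mathbf 1_\zeta\sum_{I\subseteq U\setminus J}\gamma_{\zeta,I}\,\chi_I,\qquad\text{where }\ \gamma_{\zeta,I}=\mathbb E_{\mathcal B}\big[\chi_I(\sigma)\hat\phi_\zeta(I,a)\big].$$
Here $\gamma_{\zeta,\emptyset}=\mathbb E\phi_\zeta$. Lemma 4.2 gives
$$\sum_{I\ne\emptyset}|\gamma_{\zeta,I}|\le\gamma_{\zeta,\emptyset}+2^{-r},\qquad\sum_{|I|>r}|\gamma_{\zeta,I}|\le2\cdot5^{-r}.$$

If $|I|\le r$, then $\mathbf 1_\zeta\chi_I$ involves at most $2r$ variables, and so $|\tilde{\mathbb E}[\mathbf 1_\zeta\chi_I]|\le\tilde{\mathbb E}\mathbf 1_\zeta$. For larger $I$ we have $|\tilde{\mathbb E}[\mathbf 1_\zeta\chi_I]|\le1$, because the absolute Fourier coefficients of $\mathbf 1_\zeta\chi_I$ sum to $1$. Using $\sum_\zeta\tilde{\mathbb E}\mathbf 1_\zeta=1$ and $|J|\le r/4$, we get
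$$\tilde{\mathbb E}\Psi_{\mathcal B}\ge-2^{|J|}2^{-r}-2\cdot4^{|J|}5^{-r}\ge-2\cdot2^{-r/2}.$$
The densities of the pieces sum to at most $1$, and the lemma follows. ∎

**Proof of Theorem 2.1:** Discard the terms $\lambda_i\phi_i$ that vanish identically, and rescale the others so that $\max\phi_i=1$. Every term is nonnegative and their sum is at most $f_{\max}$, so $\lambda_i\le f_{\max}$.

Take the expectation of the assumed identity conditioned on $Y[\alpha]=\xi$. This gives
$$f(\xi)-\theta=f_{\max}\sum_i\Psi_i(\xi),$$
with at most $m+1$ functions $\Psi_i$ of the form treated in Lemma 4.3. Applying $\tilde{\mathbb E}$ yields $\tilde{\mathbb E}f-\theta\ge-3(m+1)f_{\max}2^{-r/2}$. ∎

## 5. REFERENCES

[1] A. Agarwal, N. Alon, M. Charikar. Improved approximation for directed cut problems. In *Proc. of STOC*, 2007.

[2] G. Bodwin, G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. In *Proc. of FOCS*, 2023.

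[3] G. Bodwin, G. Hoppenworth, O. Trabelsi. Bridge girth: a unifying notion in network design. In *Proc. of FOCS*, 2023. arXiv:2212.11944.

[4] G. Bodwin, L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[5] G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). In *Proc. of FOCS*, 2012.

[6] G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. In *Proc. of IPCO*, 2016.

[7] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *JACM*, 63(4), 2016.

[8] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Proc. of STOC*, 2009.

[9] J. Cheriyan, H. Karloff, Y. Rabani. Approximating directed multicuts. In *Proc. of FOCS*, 2001.

[10] J. Chuzhoy, S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. In *Proc. of STOC*, 2007. Journal version: *JACM*, 56(2), 2009.

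[11] N. Garg, V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. In *Proc. of STOC*, 1993.

[12] U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. In *Proc. of ITCS*, 2021.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. In *Proc. of STOC*, 2015.

[14] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. In *Proc. of FOCS*, 2017.

[15] A. Gupta. Improved results for directed multicut. In *Proc. of SODA*, 2003.

[16] M. T. Hajiaghayi, H. Räcke. An $O(\sqrt n)$-approximation algorithm for directed sparsest cut. *Information Processing Letters*, 97(4), 2006.

[17] P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. of STOC*, 2017.

[18] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 46(6), 1999.

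[19] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. In *Proc. of ITCS*, 2022.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] M. Saks, A. Samorodnitsky, L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 24(3), 2004.

[22] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6), 2011.

[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 43(3), 1991.
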